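\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}_N}
\newcommand{\regu}{\mathcal{P}_\lambda}
\newcommand{\Q}{\mathcal{Q}_\lambda}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Mm}{\mathbb{M}}
\newcommand{\inm}[2]{\langle #1,\,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nnu}[1]{\|#1\|_{*}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Low-rank matrix recovery via nonconvex regularization:\\
a short proof and a sharp correction of the recovery bound}
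\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery bound of Li and Wu for stationary points of low-rank
matrix estimators with a nonconvex loss and a nonconvex regularizer. As stated,
that bound is false, because it omits two off-diagonal blocks of the gradient.
Under the same hypotheses we give a short proof of a corrected bound with sharp
constants. The proof evaluates one monotonicity inequality at two subgradients.
Let $r_1$ and $r_2$ count the large and the small nonzero singular values of the
parameter matrix. Our bound implies the inequality of Li and Wu, with their
constants, whenever $r_1\le 8r_2$. For every other pair $(r_1,r_2)$, a matrix
regression example shows that their inequality fails.
\end{abstract}

\section{Introduction}\label{sec-intro}

Low-rank matrix recovery asks for an estimate of a matrix
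$\Theta^*\in\R^{d_1\times d_2}$ of small rank $r$, given a loss function $\loss$
built from $N$ measurements. The standard convex approach adds a multiple of the
nuclear norm to the loss. Its error is well understood under restricted isometry
or restricted strong convexity conditions \cite{RFP,NW,KLT}. Since the nuclear
norm shrinks even the largest singular values, one often solves instead
\begin{equation}\label{eq-esti}
\min_{\Theta\in\Omega}\ \loss(\Theta)+\regu(\Theta),\qquad
\regu(\Theta)=\sum_j p_\lambda(\sigma_j(\Theta)),
\end{equation}
where $\Omega$ is a nuclear norm ball and $p_\lambda$ is constant beyond a
threshold $\nu$. The SCAD \cite{FL} and the MCP \cite{Zhang} are the usual choices.

Algorithms for \eqref{eq-esti} generally return only a stationary point. Error
bounds for such points were obtained by Loh and Wainwright \cite{LohW} for sparse
vectors, by Elsener and van de Geer \cite{EvdG} for norm penalties, and by Li and
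Wu \cite{LW0} for spectral penalties. Gui and Gu \cite[Theorem 3.4]{GG} stated a
bound for global solutions with the least squares loss. It treats the $r_1$
singular values of $\Theta^*$ that are at least $\nu$ separately from the $r_2$
smaller nonzero ones. The main theorem of Li and Wu \cite[Theorem 1]{LW} asserts
a bound of this shape for a general loss and every stationary point $\tilde\Theta$:
\begin{equation}\label{eq-LW}
\nF{\tilde\Theta-\Theta^*}\le
\frac{\sqrt{r_1}}{2\alpha_2-\mu}\nop{\Pi_{\Aa_{J_1}}(\nabla\loss(\Theta^*))}
+\frac{5\sqrt{r_2}}{2(2\alpha_2-\mu)}\lambda .
\end{equation}
Here $\alpha_2$ measures the curvature of the loss, $\mu$ measures the concavity
of $p_\lambda$, and $\Pi_{\Aa_{J_1}}$ extracts the leading $r_1\times r_1$ block
in the singular bases of $\Theta^*$. More recently, Wang et al.\ \cite{Wang}
studied the denoising loss. Under a signal strength condition, they identified
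the estimator with a truncated singular value decomposition of the data.

However, \eqref{eq-LW} cannot be proved in the stated generality, because it is
false. Its right-hand side can vanish while the unique stationary point differs
from $\Theta^*$. The argument in \cite{LW} splits the gradient into diagonal
blocks and loses the off-diagonal ones, which rotate the singular subspaces.

This paper gives a short proof of what is true, and determines how much of
\eqref{eq-LW} survives. Under the hypotheses of \cite{LW}, and no others, we
prove a bound that includes the missing blocks and has $3/2$ in place of $5/2$.
It implies \eqref{eq-LW} whenever the missing blocks are small, and always when
$r_1\le 8r_2$; see Theorem \ref{thm-main}. We then show that the new bound is
sharp and that \eqref{eq-LW} fails for every pair with $r_1>8r_2$; see
Proposition \ref{prop-ex} and Corollary \ref{cor-range}.

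The proof in \cite{LW} passes through five lemmas. They rely on inequalities of
Rotfel'd and of Yue and So \cite{YS} for concave functions of singular values,
and on a comparison between $p_\lambda$ and the $\ell_1$ norm due to Loh and
Wainwright. We need none of these, because we never compare values of the
regularizer. A single inequality for its subgradients yields both the cone
condition and the error bound.

The individual devices are known. Offsetting the concavity of the penalty by the
curvature of the loss is the approach of \cite{LohW}. Our Lemma \ref{lem-mono}
also follows from the convexity theorem of Lewis \cite{Lewis}, though we prove it
directly. Monotonicity combined with a subgradient chosen by duality is used for
the nuclear norm by Koltchinskii, Lounici and Tsybakov \cite{KLT}, and the
rank-$2r$ splitting comes from \cite{RFP,NW}. Our second subgradient is the one
chosen in \cite{GG,LW}. Bounding the error by the distance from the noise to a
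subdifferential is familiar from proximal denoising \cite{OH,SC}.

Sect.~\ref{sec-prob} sets out the hypotheses and proves the one lemma we need.
Sect.~\ref{sec-main} proves the recovery bound, Sect.~\ref{sec-conse} gives the
examples, and Sect.~\ref{sec-con} concludes.

Our notation is as follows. Let $d=\min\{d_1,d_2\}$. The singular values of
$X\in\R^{d_1\times d_2}$ are $\sigma_1(X)\ge\dots\ge\sigma_d(X)$, and
$\sigma_j(X)=0$ for $j>d$. The nuclear, operator and Frobenius norms are
$\nnu{\cdot}$, $\nop{\cdot}$ and $\nF{\cdot}$, and
$\inm{X}{Y}=\operatorname{trace}(X^\top Y)$. We use two textbook facts
\cite{HJ}, von Neumann's trace inequality and the Eckart--Young--Mirsky theorem:
\begin{align}
|\inm{X}{Y}|&\le\sum_j\sigma_j(X)\sigma_j(Y),\label{eq-vN}\\
\nnu{Y}&\ge\sum_{j>k}\sigma_j(X)\qquad
\text{if }\operatorname{rank}(X-Y)\le k.\label{eq-EYM}
\end{align}

\section{Problem setup}\label{sec-prob}

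This section recalls the estimator and the regularity conditions of \cite{LW}.

\subsection{General nonconvex estimator}

Fix $\lambda,\omega>0$ and let $\Omega=\{\Theta:\nnu{\Theta}\le\omega\}$. The
loss $\loss$ is differentiable and need not be convex. Write
$p_\lambda(t)=q_\lambda(t)+\lambda|t|$ and
$\Q(\Theta)=\sum_jq_\lambda(\sigma_j(\Theta))$, so that
$\regu=\Q+\lambda\nnu{\cdot}$. Under Assumption \ref{asup} below, $\Q$ is
differentiable, and we put
\[
\partial\regu(\Theta)=\nabla\Q(\Theta)+\lambda\,\partial\nnu{\Theta}.
\]
As in \cite{LW}, a matrix $\tilde\Theta\in\Omega$ is a \emph{stationary point}
of \eqref{eq-esti} if some $\tilde Z\in\partial\regu(\tilde\Theta)$ satisfies
\begin{equation}\label{eq-stat}
\inm{\nabla\loss(\tilde\Theta)+\tilde Z}{\Theta-\tilde\Theta}\ge0
\qquad\text{for all }\Theta\in\Omega .
\end{equation}
Every local or global solution is stationary.

\subsection{Regularity conditions}

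With $r=\operatorname{rank}(\Theta^*)$, define the cone
\[
\Cc=\Big\{\Delta\in\R^{d_1\times d_2}:\
\sum_{j>2r}\sigma_j(\Delta)\le7\sum_{j\le2r}\sigma_j(\Delta)\Big\}.
\]

\begin{Definition}
The loss has \emph{local strong convexity (LSC)} with parameters
$\alpha_1,\tau_1>0$ if, for all $\Delta\in\R^{d_1\times d_2}$,
\[
\inm{\nabla\loss(\Theta^*+\Delta)-\nabla\loss(\Theta^*)}{\Delta}
\ge\alpha_1\nF{\Delta}^2-\tau_1\nnu{\Delta}^2 .
\]
\end{Definition}

\begin{Definition}
The loss has \emph{restricted strong convexity (RSC)} with parameter
$\alpha_2>0$ if, for all $\Theta\in\Omega$ and $\Delta\in\Cc$,
\[
\loss(\Theta+\Delta)-\loss(\Theta)-\inm{\nabla\loss(\Theta)}{\Delta}
\ge\alpha_2\nF{\Delta}^2 .
\]
\end{Definition}

As in \cite{LW}, RSC will be used only at the base points $\Theta^*$ and
$\tilde\Theta$. Of the conditions placed on the regularizer there, we need the
following.

\begin{Assumption}\label{asup}\mbox{}
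\begin{enumerate}[\rm(i)]
\item $p_\lambda$ is even and continuous. On $(0,\infty)$ it is nondecreasing,
concave and differentiable, with $p_\lambda'(0+)=\lambda$.
\item There is $\nu>0$ such that $p_\lambda'(t)=0$ for $t\ge\nu$.
\item There is $\mu\ge0$ such that $h(t):=p_\lambda'(t)+\mu t$ is nondecreasing
on $(0,\infty)$.
\end{enumerate}
\end{Assumption}

Condition (iii) restates \cite[Assumption 1(v)]{LW}. Note that
$0\le p_\lambda'\le\lambda\le h$ on $(0,\infty)$. The MCP, given by
$p_\lambda'(t)=\max\{\lambda-t/b,0\}$, satisfies the assumption with
$\nu=b\lambda$ and $\mu=1/b$. The SCAD with parameter $a>2$ satisfies it with
$\nu=a\lambda$ and $\mu=1/(a-1)$.

Two standard formulas, both also used in \cite{LW}, make $\partial\regu$
explicit. Let $\Theta=\sum_{j\le k}\sigma_ju_jv_j^\top$ be a singular value
decomposition with $k=\operatorname{rank}(\Theta)$. The function $q_\lambda$ is
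even, concave and differentiable with $q_\lambda'(0)=0$, so
$\nabla\Q(\Theta)=\sum_{j\le k}q_\lambda'(\sigma_j)u_jv_j^\top$ \cite{Lewis}.
The subgradients of the nuclear norm at $\Theta$ are the matrices
$\sum_{j\le k}u_jv_j^\top+W$ with $\Theta^\top W=0$, $W\Theta^\top=0$ and
$\nop{W}\le1$ \cite{Watson}. Hence
\begin{equation}\label{eq-sub}
\partial\regu(\Theta)=\Big\{\sum_{j\le k}p_\lambda'(\sigma_j)u_jv_j^\top+W:\
\Theta^\top W=0,\ W\Theta^\top=0,\ \nop{W}\le\lambda\Big\}.
\end{equation}

\begin{Lemma}\label{lem-mono}
Under Assumption \ref{asup}, all $Z\in\partial\regu(\Theta)$ and
$Z'\in\partial\regu(\Theta')$ satisfy
\[
\inm{Z-Z'}{\Theta-\Theta'}\ge-\mu\nF{\Theta-\Theta'}^2 .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq-sub}, $M:=Z+\mu\Theta=\sum_{j\le k}h(\sigma_j)u_jv_j^\top+W$.
Since $h$ is nondecreasing and $h\ge\lambda\ge\nop{W}$, we have
$\sigma_j(M)=h(\sigma_j(\Theta))$ when $\sigma_j(\Theta)>0$, and
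$\sigma_j(M)\le\lambda$ otherwise. In particular
$\inm{M}{\Theta}=\sum_j\sigma_j(M)\sigma_j(\Theta)$. The same holds for
$M':=Z'+\mu\Theta'$ and $\Theta'$. Applying \eqref{eq-vN} to the two cross terms
gives
\[
\inm{M-M'}{\Theta-\Theta'}\ge
\sum_j\big(\sigma_j(M)-\sigma_j(M')\big)\big(\sigma_j(\Theta)-\sigma_j(\Theta')\big).
\]
Each summand is nonnegative, since $\sigma_j(\Theta)>\sigma_j(\Theta')$ implies
$\sigma_j(M)=h(\sigma_j(\Theta))\ge\sigma_j(M')$, and symmetrically.
\end{proof}

\section{Main results}\label{sec-main}

Extend the left and right singular vectors of $\Theta^*$ to orthonormal bases,
and write all matrices in these bases. Then $\Theta^*$ is diagonal, with
$\Theta^*_{jj}=\sigma_j(\Theta^*)$. For an index set $S$, let $\Pi_{\Aa_S}$,
$\Pi_{\Mm_S}$ and $\Pi_{\Bb_S}$ keep the entries $(i,j)$ for which,
respectively, both, exactly one, or neither of $i$ and $j$ lie in $S$, and set
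the other entries to zero. These three projections sum to the identity. The first
and the last are those of \cite{LW}. Put $J=\{1,\dots,r\}$ and
\[
J_1=\{j:\sigma_j(\Theta^*)\ge\nu\},\qquad J_2=J\setminus J_1,\qquad
r_1=|J_1|,\qquad r_2=|J_2|.
\]
(In \cite{LW}, the definition of $J_1$ and $J_2$ is printed with $\mu$ for $\nu$,
and \eqref{eq-LW} with the global solution $\hat\Theta$ for $\tilde\Theta$. We
follow the reading used in the proof there. The literal reading is false as well;
see Remark \ref{rmk-ex}(i).)

\begin{Theorem}\label{thm-main}
Let $\Theta^*\in\Omega$ have rank $r$, and put $E=\nabla\loss(\Theta^*)$ and
$\xi=\nF{\Pi_{\Mm_{J_1}}(E)}$. Suppose that Assumption \ref{asup}, LSC and RSC
hold with $\min\{\alpha_1,2\alpha_2\}>\mu$, and that
\[
\lambda\ge2\max\{\nop{E},\,4\omega\tau_1\}.
\]
Then every stationary point $\tilde\Theta$ of \eqref{eq-esti} satisfies
\begin{equation}\label{eq-main}
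\nF{\tilde\Theta-\Theta^*}\le\frac{1}{2\alpha_2-\mu}
\Big(\nF{\Pi_{\Aa_{J_1}}(E)}^2+\xi^2+\frac94\,r_2\lambda^2\Big)^{1/2}.
\end{equation}
In particular, \eqref{eq-LW} holds whenever $\xi\le2\lambda\sqrt{r_2}$, and this
condition is automatic if $r_1\le8r_2$.
\end{Theorem}

\begin{proof}
Let $\Delta=\tilde\Theta-\Theta^*$. Let $D$ be the matrix with
$D_{jj}=p_\lambda'(\sigma_j(\Theta^*))\in[0,\lambda]$ for $j\in J$ and zeros
elsewhere. By \eqref{eq-sub}, $D+W\in\partial\regu(\Theta^*)$ whenever
$W=\Pi_{\Bb_J}(W)$ and $\nop{W}\le\lambda$. For every such $W$, condition
\eqref{eq-stat} at $\Theta=\Theta^*$ and Lemma \ref{lem-mono} give
\[
\inm{\nabla\loss(\tilde\Theta)}{\Delta}\le-\inm{\tilde Z}{\Delta}
\le-\inm{D+W}{\Delta}+\mu\nF{\Delta}^2 ,
\]
and therefore
\begin{equation}\label{eq-basic}
K:=\inm{\nabla\loss(\tilde\Theta)-E}{\Delta}-\mu\nF{\Delta}^2
\ \le\ -\inm{E+D+W}{\Delta}.
\end{equation}
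We use \eqref{eq-basic} with two choices of $W$.

\smallskip
(i) \emph{The error lies in the cone.} Let $x=\sum_{j\le2r}\sigma_j(\Delta)$ and
$y=\sum_{j>2r}\sigma_j(\Delta)$. Since $\alpha_1>\mu$ and
$\tau_1\nnu{\Delta}\le2\omega\tau_1\le\lambda/4$, LSC gives
$K\ge-\frac\lambda4(x+y)$. Take $W=\lambda UV^\top$, where $U\Sigma V^\top$ is a
compact singular value decomposition of $\Pi_{\Bb_J}(\Delta)$ (and $W=0$ if this
matrix vanishes). The matrix $\Delta-\Pi_{\Bb_J}(\Delta)$ is supported on $r$
rows and $r$ columns, so its rank is at most $2r$. Thus
$\inm{W}{\Delta}=\lambda\nnu{\Pi_{\Bb_J}(\Delta)}\ge\lambda y$ by
\eqref{eq-EYM}. By \eqref{eq-vN}, $|\inm{E}{\Delta}|\le\frac\lambda2(x+y)$ and
$|\inm{D}{\Delta}|\le\lambda x$. So \eqref{eq-basic} yields
\[
-\tfrac\lambda4(x+y)\le\tfrac\lambda2(x+y)+\lambda x-\lambda y .
\]
This says $y\le7x$, that is, $\pm\Delta\in\Cc$.

\smallskip
(ii) \emph{The error bound.} Adding the RSC inequalities at $(\Theta^*,\Delta)$
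and $(\tilde\Theta,-\Delta)$ gives $K\ge(2\alpha_2-\mu)\nF{\Delta}^2$. Now take
$W=-\Pi_{\Bb_J}(E)$, for which $\nop{W}\le\nop{E}\le\lambda$. By
\eqref{eq-basic} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-R}
(2\alpha_2-\mu)\nF{\Delta}\le\nF{R},\qquad R:=E-\Pi_{\Bb_J}(E)+D .
\end{equation}
It remains to add up the squared entries of $R$. Since $D_{jj}=0$ for $j\in J_1$,
the entries in a row or column indexed by $J_1$ contribute exactly
$\nF{\Pi_{\Aa_{J_1}}(E)}^2+\xi^2$. Every other nonzero entry lies in row $j$ or
column $j$ for some $j\in J_2$. Each row and each column of $E$ has Euclidean
norm at most $\lambda/2$. So, with $e=|E_{jj}|\le\lambda/2$, row $j$ and column
$j$ of $R$ together contribute at most
\[
2\Big(\frac{\lambda^2}{4}-e^2\Big)+(e+\lambda)^2
=\frac52\lambda^2-(\lambda-e)^2\le\frac94\lambda^2 .
\]
This proves \eqref{eq-main}.

\smallskip
Finally, $\nF{\Pi_{\Aa_{J_1}}(E)}\le\sqrt{r_1}\nop{\Pi_{\Aa_{J_1}}(E)}$ and
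$4+\frac94=(\frac52)^2$, so \eqref{eq-main} implies \eqref{eq-LW} when
$\xi^2\le4r_2\lambda^2$. The entries counted by $\xi$ lie in $r_1$ rows and $r_1$
columns of $E$. Hence $\xi^2\le r_1\lambda^2/2$, which is at most $4r_2\lambda^2$
when $r_1\le8r_2$.
\end{proof}

\begin{Remark}
(i) The proof in \cite{LW} uses the identities
$\Pi_{\Aa_J}+\Pi_{\Bb_J}=\mathrm{Id}$ and
$\Pi_{\Aa_J}=\Pi_{\Aa_{J_1}}+\Pi_{\Aa_{J_2}}$. Each of them omits off-diagonal
blocks. If both happen to hold at $E$, then $\xi=0$, and \eqref{eq-main} gives
\eqref{eq-LW} for all $r_1$ and $r_2$, with $3/2$ in place of $5/2$. In general,
this improved form of \eqref{eq-LW} holds once $\xi/(2\alpha_2-\mu)$ is added to
its right-hand side.

(ii) The qualitative conclusion of \cite{LW}, that large singular values incur no
regularization bias, is preserved. In \eqref{eq-main}, the parameter $\lambda$
enters only through the $r_2$ small singular values. If $r_2=0$, the error is at
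most $\sqrt{2r}\nop{E}/(2\alpha_2-\mu)$, even when the constraint
$\lambda\ge8\omega\tau_1$ forces $\lambda$ far above the noise level.
\end{Remark}

\section{Consequences for matrix regression}\label{sec-conse}

We now show that the term $\xi$ and the condition $r_1\le8r_2$ cannot be avoided.
Consider the regression model $y_i=\inm{X_i}{\Theta^*}+\epsilon_i$ with
$N=d_1d_2$, where the $X_i$ are the matrix units multiplied by $\sqrt N$.
Arranging the numbers $y_i/\sqrt N$ into a matrix $Y$, the least squares loss is
\begin{equation}\label{eq-ls}
\loss(\Theta)=\frac1{2N}\sum_{i=1}^N\big(y_i-\inm{X_i}{\Theta}\big)^2
=\frac12\nF{\Theta-Y}^2 .
\end{equation}
Up to an additive constant, this is the errors-in-variables loss of \cite{LW}
with uncorrupted covariates. It satisfies LSC with $\alpha_1=1$ and any
$\tau_1>0$, and RSC with $\alpha_2=1/2$. Moreover $E=\Theta^*-Y$.

\begin{Proposition}\label{prop-ex}
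Let $r_1,r_2\ge0$ be integers, not both zero, and let $d\ge2r_1+r_2$. For each
$t\ge4$ there is an instance of \eqref{eq-esti}, with the loss \eqref{eq-ls}, the
MCP and $\lambda=2$, such that:
\begin{enumerate}[\rm(i)]
\item the hypotheses of Theorem \ref{thm-main} and of \cite[Theorem 1]{LW} hold,
with the given $r_1$ and $r_2$;
\item $\Pi_{\Aa_{J_1}}(E)=0$ and $\xi^2=2r_1$;
\item there is exactly one stationary point $\tilde\Theta$, and
\[
\lim_{t\to\infty}(2\alpha_2-\mu)^2\nF{\tilde\Theta-\Theta^*}^2=2r_1+9r_2 .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
Take the MCP with $b=t/2$, so that $\nu=t$ and $\mu=2/t<1$. The symmetric matrix
$B=\left(\begin{smallmatrix}t&1\\1&0\end{smallmatrix}\right)$ has eigenvalues
$\theta>t$ and $-1/\theta$. Write $B=\theta ww^\top-\theta^{-1}zz^\top$ with
$w,z$ orthonormal. Let $\Theta^*$, $Y$ and $\tilde\Theta$ be block diagonal with
the following blocks, padded with zeros:
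\[
\begin{array}{l|ccc}
 &\Theta^*&Y&\tilde\Theta\\\hline
\rule{0pt}{3ex}r_1\text{ blocks of size }2\times2\quad&
\left(\begin{smallmatrix}t&0\\0&0\end{smallmatrix}\right)&B&\theta ww^\top\\[1ex]
r_2\text{ blocks of size }1\times1&3&2&0
\end{array}
\]
Choose $\omega>\max\{\nnu{\Theta^*},\nnu{\tilde\Theta}\}$ and $\tau_1=1/(4\omega)$.

The matrix $\Theta^*$ has $r_1$ singular values equal to $\nu$ and $r_2$ equal to
$3<\nu$. The blocks of $E$ are
$-\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $1$, so
$\nop{E}=4\omega\tau_1=\lambda/2$. This gives (i) and (ii).

The matrix $Y-\tilde\Theta$ has blocks $-\theta^{-1}zz^\top$ and $2$. Its
operator norm is thus at most $\lambda$, and its row and column spaces are
orthogonal to those of $\tilde\Theta$. Since $p_\lambda'(\theta)=0$, formula
\eqref{eq-sub} shows that
$-\nabla\loss(\tilde\Theta)=Y-\tilde\Theta\in\partial\regu(\tilde\Theta)$. Hence
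$\tilde\Theta$ is stationary. If $\Theta'$ is also stationary, adding the two
conditions \eqref{eq-stat} and applying Lemma \ref{lem-mono} gives
$(1-\mu)\nF{\tilde\Theta-\Theta'}^2\le0$, so $\Theta'=\tilde\Theta$.

Lastly, $\tilde\Theta-\Theta^*$ has blocks
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+\theta^{-1}zz^\top$
and $-3$. As $t\to\infty$, we have $\theta^{-1}\to0$ and $2\alpha_2-\mu\to1$,
which gives the limit in (iii).
\end{proof}

\begin{Corollary}\label{cor-range}
Fix integers $r_1,r_2\ge0$, not both zero, and let $d\ge2r_1+r_2$. The
right-hand side of \eqref{eq-main} cannot be multiplied by any constant smaller
than $1$. The hypotheses of \cite[Theorem 1]{LW} imply \eqref{eq-LW} if and only
if $r_1\le8r_2$.
\end{Corollary}

\begin{proof}
In the instances of Proposition \ref{prop-ex}, multiply \eqref{eq-main} and
\eqref{eq-LW} by $2\alpha_2-\mu$ and square. The common left-hand side tends to
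$2r_1+9r_2$. The right-hand side of \eqref{eq-main} becomes $2r_1+9r_2$, which
proves sharpness. That of \eqref{eq-LW} becomes $25r_2$, so \eqref{eq-LW} fails
for large $t$ if $r_1>8r_2$. If $r_1\le8r_2$, it holds by Theorem \ref{thm-main}.
\end{proof}

\begin{Remark}\label{rmk-ex}
(i) Take $r_1=1$, $r_2=0$ and $t=4$. The right-hand side of \eqref{eq-LW} is
zero, while the error is at least $\sqrt2-1/4$. So no change of constants repairs
\eqref{eq-LW}. Here $\tilde\Theta$ is the global solution, being the only
stationary point, and the thresholds $\mu$ and $\nu$ define the same sets $J_1$
and $J_2$. The example therefore also refutes the statement as literally printed.

(ii) The omitted term is typically the larger one. If the entries of $E$ are
uncorrelated and centred with variance $s^2$, then
\[
\mathbb{E}\,\nF{\Pi_{\Aa_{J_1}}(E)}^2=s^2r_1^2,\qquad
\mathbb{E}\,\xi^2=s^2r_1(d_1+d_2-2r_1).
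\]
For $r_2=0$, the square root in \eqref{eq-main} thus has root mean square
$s\sqrt{r(d_1+d_2-r)}$, which agrees with the order found for denoising in
\cite{Wang}. The rates in \cite[Corollaries 1 and 2]{LW} do not involve $d_1$ or
$d_2$ when $r_2=0$. They are deduced from \eqref{eq-LW}, and we do not claim them.
\end{Remark}

\section{Conclusion}\label{sec-con}

We bounded the error of every stationary point of \eqref{eq-esti} by applying one
subgradient inequality twice, first to place the error in the cone and then to
estimate it. The resulting bound holds under the hypotheses of Li and Wu and is
sharp. It yields their inequality for all $r_1\le8r_2$. Outside this range their
inequality is false in general, and the off-diagonal blocks of the gradient must
be taken into account.

\end{document}
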